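# Continual learning with wider networks: the cost of a frozen head, and a tight quadratic barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the feature extraction model of Peng and Risteski, a continual learner keeps one trainable representation and attaches to each environment a linear head, which is then frozen. They showed that with non-linear features, a learner of the same size as the ground truth may be forced to forget. We ask how much *wider* its network has to be.

We answer this question for two-layer ReLU networks. If $k$ environments share one input distribution and $r$ hidden neurons, the width needed to fit them in the worst case is $\Theta(r\min\{k,r\})$. So for up to $r$ environments, nothing beats a separate network for each by more than a constant factor. More precisely, a learner of width $m$ retains only $O(m/r)$ environments to inverse polynomial error, even if it remembers all the data and may rewrite every hidden weight. For quadratic activations we prove a lower bound of $\Omega(r^{3/2})$.

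## 1 Introduction

A standard design for continual learning has a shared feature extractor and one linear head per environment. The features keep changing as environments arrive, while the old heads stay fixed. Peng and Risteski [PR22] formalized this design. They gave an efficient algorithm for linear features, and a small convolutional network on which every proper learner fails.

Their example leaves the learner no spare capacity. It has a single kernel of length two, and a learner with the two kernels $(1,0)$ and $(0,1)$ solves it. In practice one would simply use a wider network, and wide networks have been observed to forget less [MCY+22].

**The width needed for continual learning:** Suppose all environments can be fitted jointly with $r$ hidden neurons. How many neurons are needed to fit them one at a time, with frozen heads? When the environments share an input distribution, $r^2$ neurons suffice. At most $r$ of the targets are linearly independent, and each of these can have its own network (see [CLV22]). This looks wasteful. It never changes a trained neuron, whereas the model allows every hidden weight to change at every step.

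We show that the waste is unavoidable.

1. For ReLU networks, **each frozen head costs $\Omega(r)$ neurons**. There are $r/10$ environments, jointly realizable with $r$ neurons, of which any learner of width $m$ retains only $O(m/r)$. The optimal width is therefore $\Theta(r\min\{k,r\})$.

2. For quadratic activations, the ones used in [PR22], each frozen head costs $\Omega(\sqrt r)$ neurons. The optimal width is therefore at least $\Omega(r^{3/2})$ when $k\ge r$.

Both bounds hold for isotropic inputs of polynomial dimension, against learners with unlimited data, memory and time.

## 2 Our results

### 2.1 Setup

For an activation $\psi:\mathbb R\to\mathbb R$, let $\mathcal H_m$ be the class of feature mappings
$$R(x)=\big(\psi(\langle w_i,x\rangle+b_i)\big)_{i\in[m]},\qquad w_i\in\mathbb R^d,\ b_i\in\mathbb R.$$
There are $k$ environments $\mathcal D_1,\dots,\mathcal D_k$, all with the same input distribution $\mu$. They are labelled by a *teacher*: for some $R^\star\in\mathcal H_r$ and $v_t^\star\in\mathbb R^r$, the label in $\mathcal D_t$ is $f_t(x)=\langle v_t^\star,R^\star(x)\rangle$.

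**Definition 2.1 (Continual learning with width $m$).** A learner of width $m$ outputs, in environment $t$, a head $v_t\in\mathbb R^m$. The head is a function of $\mathcal D_1,\dots,\mathcal D_t$ and the learner's randomness, and it is never changed. The loss of $R\in\mathcal H_m$ on environment $t$ is
$$L(R,v_t)=\tfrac12\,\mathbb E_{x\sim\mu}\big(\langle v_t,R(x)\rangle-f_t(x)\big)^2 .$$
The learner *achieves error $\epsilon$* if, after each environment, it holds some $R\in\mathcal H_m$ with loss at most $\epsilon$ on all environments so far.

We say that $R$ *$(\epsilon,B)$-retains* environment $t$ if $L(R,v_t)\le\epsilon$ and all entries of $v_t$, $w_i$ and $b_i$ are at most $B$ in absolute value.

**Remark 2.2.** The case $m=r$ is the proper setting of [PR22]. We give the learner exact knowledge of the current and past distributions, so our lower bounds also apply to learners that draw samples.

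### 2.2 Widths that suffice

We first record three simple upper bounds, proved in Appendix A. The first two are versions of known algorithms [BBV15, CLV22].

**Proposition 2.3.**

1. For any activation, width $r\min\{k,r\}$ suffices for error $0$. If $\mathbb E\|R^\star(x)\|^2\le1$ and all $\|v_t^\star\|\le1$, then width $r/(2\epsilon)$ suffices for error $\epsilon$.
2. If a trainable $r\times r$ linear layer may be inserted below the heads, then $r$ neurons suffice for error $0$.
3. For ReLU, if $\mu$ has full support, then width $3r$ suffices for error $0$.

### 2.3 A tight barrier for ReLU features

Our main result is the following.

**Theorem 2.4 (Barrier for ReLU features).** *Let $\psi(z)=\max\{z,0\}$. There are absolute constants $C,K$ such that for every sufficiently large $r$ divisible by $10$, there exist an isotropic distribution $\mu$ in dimension $O(r^3)$ and a random teacher with $r$ neurons and $r/10$ environments, with inputs and weights bounded by $r^{10}$, for which every learner of width $m$ satisfies the following.*

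* *Let $A\ge1$ and $0<\epsilon\le r^{-K}$. With probability at least $1-\epsilon^{r/500}$, no $R\in\mathcal H_m$ $(\epsilon,\epsilon^{-A})$-retains more than $CA^2m/r$ environments.*
* *Almost surely, no $R\in\mathcal H_m$ has zero loss on more than $Cm/r$ environments, whatever the size of the weights.*

For constant $A$ the bound is optimal up to a constant factor, since separate networks retain $\min\{k,\lfloor m/r\rfloor\}$ environments. The instance can be truncated, or padded with unused neurons and zero-labelled environments. Together with Proposition 2.3(1), this gives the optimal width.

**Corollary 2.5.** *For large $r$ and all $k\ge1$, the least width with which a learner can guarantee error $0$ against all ReLU teachers with $r$ neurons and $k$ environments is $\Theta(r\min\{k,r\})$.*

**Remark 2.6 (Retraining heads, and depth).** The theorem counts retained environments. So a learner that may go back and retrain old heads must retrain all but $O(m/r)$ of them. By Proposition 2.3(2), one extra linear layer achieves what no width $o(r^2)$ can.

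**Remark 2.7 (The hypotheses).** By Proposition 2.3(1), a quadratic lower bound against normalized teachers requires $\epsilon=O(1/r)$. By Proposition 2.3(3), the hard distribution cannot have full support. That escape is fragile, however. Mixing a sufficiently small Gaussian component into $\mu$ gives full support, and a learner with a fixed sample budget will almost never see it.

### 2.4 A barrier for quadratic features

**Theorem 2.8 (Barrier for quadratic features).** *For $\psi(z)=z^2$, Theorem 2.4 holds with $m/r$ replaced by $m/\sqrt r$.*

For $k\ge r$, the optimal width for quadratic networks thus lies between $\Omega(r^{3/2})$ and $r^2$. We do not close this gap.

## 3 Related work

**Continual learning in practice.** Regularization [KPR+17] and gradient projection [FAML20] try to protect old tasks inside a network of fixed size. Progressive networks [RRD+16] add a subnetwork for each task. Our result says that the linear growth of the latter approach is necessary in the worst case, for two-layer networks with frozen heads and up to $r$ tasks.

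**Continual learning in theory.** The closest lower bound is that of [PR22], where the learner has the same size as the teacher. We are not aware of an earlier lower bound in this model that rules out even a constant-factor widening.

The closest upper bound is due to Cao, Liu and Vempala [CLV22], building on Balcan, Blum and Vempala [BBV15]. For non-linear features their basic algorithm uses $\tilde O(r^2)$ features. Their refinement step reduces this to $O(r)$ by passing to a subspace of the feature span, which corresponds to the extra layer in Proposition 2.3(2).

Other obstructions concern memory [CPP22] or computation [KHD20], both of which are free here. The effect of width on forgetting has been analysed for particular training procedures [GL24, TGM25], while our bounds hold for all of them.

**Representation learning.** Wang, Zhang and Vinayak [WZV25] bound how often a lifelong learner must refit its representation. They do not require old heads to work with the new one. Nikolov, Tang and Ullman [NTU26] show that factoring a matrix online costs only polylogarithmic factors in the $\gamma_2$ norm. Their factors are not constrained to be neurons.

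**Techniques.** Controlling threshold and ReLU gates by anti-concentration is an idea from circuit complexity [KW16, MB17]. We combine it with the classical fact that a heavy-tailed sum is dominated by its largest terms [Dar52]. Lemma 4.5 is a numerically robust relative of the determinant arguments for subspace designs and rank condensers [GK16, FG15].

The only non-elementary result we use is Ball's theorem [Bal86]: every hyperplane section of a unit cube has volume at most $\sqrt2$. It implies that if $\zeta$ is uniform on a cube of side $2$, then $\langle w,\zeta\rangle$ has density at most $1/\|w\|$.

## 4 Lower bound for ReLU features

This section proves Theorem 2.4. The teacher's head for environment $t$ contains $\Theta(r)$ random numbers that cancel out of the labels of that environment. They become visible in environment $t+1$, when the learner's head is already frozen. We show that a narrow learner that retains many environments must have predicted these numbers.

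### 4.1 Construction

**Parameters.** Let $n=r/10$, $N=5n$, $s=n^2+1$ and $\delta=\epsilon^{1/5}$. We take $K=500$, so that $\delta\le n^{-100}$. Throughout, $n$ is sufficiently large, and constants are not optimized.

**Notation.** We work with matrices $\varphi\in\mathbb R^{N\times s}$. Their rows are $\varphi(p)$ for $p\in\{0,\dots,N-1\}$. Their columns are $\varphi^0$ and $\varphi^{j,l}$ for $j,l\in[n]$. For $g\in\mathbb R^N$, let
$$\hat g(a)=\frac1N\sum_p\omega^{-pa}g(p),\qquad \omega=e^{2\pi\sqrt{-1}/N}.$$
We write $\sigma_i(\cdot)$ for the $i$-th largest singular value, taken to be $0$ when $i$ exceeds the rank.

**Secrets.** Draw $c_1,\dots,c_n\in[-1,1]^n$ independently and uniformly. Define $u\in\mathbb R^s$ by $u^0=1$ and $u^{j,l}=c_{j,l}$. For $t\in[n]$ let
$$\gamma_t(p)=2\cos\frac{2\pi p(n+t)}N+2\sum_{l=1}^n c_{t,l}\cos\frac{2\pi pl}N,\qquad \varphi_t^\star=\gamma_tu^\top .$$
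In the range $0\le a<3n$, all Fourier coefficients of $\gamma_t$ vanish except for
$$\hat\gamma_t(l)=c_{t,l}\quad(l\in[n]),\qquad \hat\gamma_t(n+t)=1. \tag{1}$$

**Measurements.** The labels will reveal the following linear functions of $\varphi_t^\star$. The last column follows from (1).

| | Measurement of $\varphi$ | Range | Value at $\varphi_t^\star$ |
|---|---|---|---|
| (M1) | $\hat\varphi^0(a)$ | $n<a<3n$ | $\mathbf 1[a=n+t]$ |
| (M2) | $\hat\varphi^{j,l}(a)$ | $n+j<a<3n$ | $c_{j,l}\,\mathbf 1[a=n+t]$ |
| (M3) | $\sum_j\hat\varphi^{j,l}(n+j)-\hat\varphi^0(l)$ | $l\in[n]$ | $c_{t,l}-c_{t,l}=0$ |

Let $\mathsf L\subseteq\mathbb R^{N\times s}$ be the span of the real and imaginary parts of these functionals, and let $P_{\mathsf L}$ be the orthogonal projection onto it. Each functional has norm at most $\sqrt{(n+1)/N}\le1$. Hence
$$\text{every measurement of }\varphi\text{ has modulus at most }\|P_{\mathsf L}\varphi\|_F. \tag{2}$$

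**Inputs.** Fix an orthonormal basis $e_1,\dots,e_D$ of $\mathsf L$, where $D\le Ns$. Draw $\xi$ uniformly from $[-1,1]^D$ and put $z=D^{-1/2}\sum_\nu\xi_\nu e_\nu$. Then $\|z\|_F\le1$.

The input $x$ has $N$ *blocks*. Block $p$ consists of two *slots* $x_{p,0},x_{p,1}\in\mathbb R^{1+s}$. For each $p$, draw independently and uniformly
$$\beta_p\in\{0,1\},\qquad U_p\in[1/N,1],\qquad \zeta_p\in[-3,-1]\times[-1,1]^s,$$
and set
$$x_{p,\beta_p}=(1,z(p)),\qquad x_{p,1-\beta_p}=U_p^{-2}\zeta_p .$$
One slot carries signal and the other carries heavy-tailed noise. The law of $x$ does not depend on the secrets. We put it in isotropic position in Section 4.2.4.

**Teacher.** There is one neuron for each slot, so $2N=r$ in total. The neuron of slot $(p,\beta)$ has weight vector $(s,u)\in\mathbb R^{1+s}$ on that slot, zero weights elsewhere, and no bias. Its coefficient in $v_t^\star$ is $\gamma_t(p)$.

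**Lemma 4.1 (The current secret is hidden).** *We have $f_t(x)=\langle\varphi_t^\star,z\rangle$, and $\mathcal D_t$ is determined by $c_1,\dots,c_{t-1}$.*

*Proof.* On a noise slot the pre-activation is at most $U_p^{-2}(-s+\|u\|_1)\le0$. On a signal slot it is $s+\langle u,z(p)\rangle\ge s-\sqrt s\ge0$. Since $\sum_p\gamma_t(p)=0$,
$$f_t(x)=\sum_p\gamma_t(p)\big(s+\langle u,z(p)\rangle\big)=\langle\varphi^\star_t,z\rangle=\langle P_{\mathsf L}\varphi_t^\star,z\rangle .$$
The matrix $P_{\mathsf L}\varphi_t^\star$ is determined by the last column of the table. A secret $c_j$ appears there only if $n+j<n+t$. ∎

### 4.2 Analysis

The analysis has four steps. The lemmas are proved in Appendix B.

1. Section 4.2.1 shows that any accurate ReLU network behaves as if its neurons were divided among the blocks.
2. Section 4.2.2 shows that such a network contains the secrets of the environments it retains, up to a low-rank error.
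3. Section 4.2.3 shows that heads chosen in advance cannot account for many secrets.
4. Section 4.2.4 combines these statements.

#### 4.2.1 Reduction

A neuron of the learner may read every block. Nevertheless, its activation is sensitive to only a few of them. Let $x^{(p)}$ be $x$ with the two slots of block $p$ exchanged. It has the same law as $x$. A neuron is *active* at a point if its pre-activation there is positive.

**Lemma 4.2 (Constant sensitivity).** *For any neuron, the expected number of blocks $p$ such that the neuron is active at exactly one of $x$ and $x^{(p)}$ is at most $70$.*

The heavy tails matter here. On the Boolean cube, the corresponding number for a halfspace can be of order $\sqrt N$.

The gradient of an accurate network nearly vanishes on noise slots. So its gradient on the signal slot of block $p$ is supplied by the neurons that switch when that slot turns into noise. This gives the reduction.

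**Lemma 4.3 (Block form).** *Let $m\le n^2$, $R\in\mathcal H_m$ and $F\subseteq[n]$, and suppose $L(R,v_t)\le\epsilon$ for all $t\in F$. Then there are sets $J_p\subseteq[m]$ with $\sum_p|J_p|\le150m$, and vectors $\theta_{p,i}\in\mathbb R^s$, each equal up to sign to a subvector of $w_i$, such that the matrices with rows*
$$\varphi_t(p)=\sum_{i\in J_p}v_{t,i}\,\theta_{p,i}$$
*satisfy $\|P_{\mathsf L}(\varphi_t-\varphi_t^\star)\|_F\le\delta$ for all $t\in F$.*

#### 4.2.2 Decomposition

The next two steps do not involve the activation, and we reuse them in Section 5. Given $(\varphi_t)_{t\in F}$, let $\Phi_p\in\mathbb R^{F\times s}$ have rows $\varphi_t(p)$. Let $\Phi$ be the block diagonal matrix with blocks $\Phi_0,\dots,\Phi_{N-1}$.

**Definition 4.4 (Explained sets).** Fix $\alpha\ge1$, an integer $M\ge1$, and a set $\Pi$ of at most $\delta^{-\alpha M}$ maps $\mathbb R^m\to\mathbb R^N$, none of which depends on the secrets. A non-empty set $F\subseteq[n]$ is *explained* if there are matrices $(\varphi_t)_{t\in F}$ and a map $\pi\in\Pi$ such that

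* (a) $\|P_{\mathsf L}(\varphi_t-\varphi_t^\star)\|_F\le\delta$ for all $t\in F$;
* (b) $\sigma_1(\Phi)\le\delta^{-\alpha}$ and $\sigma_{M+1}(\Phi)\le\delta$;
* (c) $\|\varphi_t^0-\pi(v_t)\|_\infty\le\delta$ for all $t\in F$.

For the teacher, $\hat\varphi_t^0(l)=c_{t,l}$. This coefficient is not among the measurements, so (a) alone does not determine it. Together with (b), it is determined up to low rank.

**Lemma 4.5 (Secrets plus low rank).** *If (a) and (b) hold, there is a matrix $\Lambda\in\mathbb R^{F\times n}$, of rank at most $16\alpha M/n$ and with entries bounded by $3\delta^{-\alpha}$, such that*
$$\big|\operatorname{Re}\hat\varphi_t^0(l)-c_{t,l}-\Lambda_{t,l}\big|\le\delta^{1/3}\qquad\text{for all }t\in F,\ l\in[n].$$

The factor $1/n$ is the essential gain. We multiply $\Phi$ on both sides to get a block Toeplitz matrix with $n$ equal diagonal blocks. Measurements (M1) and (M2) make it block triangular, so the rank of the diagonal block is paid for $n$ times. Measurement (M3) recovers $\Lambda$ from that block.

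#### 4.2.3 Prediction

If $F$ is explained, then a single pair $(\pi,\Lambda)$ predicts $c_t$ from $v_t$ for every $t\in F$. This pair has $O(M)$ parameters. It predicts $n|F|$ random numbers, each independent of the head used to predict it.

**Lemma 4.6 (Explained sets are small).** *Suppose each $v_t$ is a function of $c_1,\dots,c_{t-1}$ and independent randomness. With probability at least $1-\delta^{n/10}$, every explained set has size less than $1290\,\alpha^2M/n$.*

#### 4.2.4 Completing the proof

*Proof of Theorem 2.4.* We may assume $m\le n^2$, as otherwise the bound is trivial. Put $B=\epsilon^{-A}=\delta^{-5A}$, $M=150m$ and $\alpha=13A$.

Let $\Pi$ consist of the linear maps $\mathbb R^m\to\mathbb R^N$ whose matrices have at most $M$ non-zero entries, each a multiple of $\delta^{5A+2}$ in $[-B,B]$. Then
$$|\Pi|\le\big(3Nm\,\delta^{-10A-2}\big)^M\le\delta^{-\alpha M}.$$

Suppose some $R$ $(\epsilon,B)$-retains every environment in $F$, and take $\varphi_t$ from Lemma 4.3. We check that $F$ is explained.

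* Condition (a) is the conclusion of the lemma.
* For (b), $\operatorname{rank}\Phi\le\sum_p|J_p|\le M$. The entries of $\Phi$ are at most $mB^2$, so $\sigma_1(\Phi)\le\delta^{-11A}$.
* For (c), round each $\theta^0_{p,i}$ towards zero to a multiple of $\delta^{5A+2}$. This gives a map $\pi\in\Pi$ with error at most $mB\delta^{5A+2}\le\delta$.

By Lemmas 4.1 and 4.6, with probability at least $1-\delta^{n/10}=1-\epsilon^{r/500}$, all such sets $F$ have size $O(A^2m/r)$.

Next we make the inputs isotropic. Conditioned on $(z,\beta,U)$, the noise coordinates are independent with variance at least $1/3$. Each slot is a noise slot with probability $1/2$. So the covariance $\Sigma$ of $x$ satisfies $\Sigma\succeq I/6$. Also $\|x\|=O(n^{3.5})$. The substitution $x\mapsto\Sigma^{-1/2}(x-\mathbb Ex)$ preserves the classes $\mathcal H_m$. It changes weight bounds by a factor $O(n^5)\le1/\epsilon$ in either direction. Replacing $A$ by $A+1$ absorbs this factor and proves the first claim.

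For the second claim, note that the instance does not depend on $\epsilon$. By the Borel–Cantelli lemma, almost surely the conclusion of the first claim holds with $A=1$ and $\epsilon=2^{-j}$ for all large $j$. Any given network and heads have weights at most $2^j$ for all large $j$. ∎

## 5 Lower bound for quadratic features

Quadratic neurons do not switch off, so Lemma 4.3 is unavailable. We obtain condition (b) by flattening the learner's weights into a matrix of rank $m$. We obtain (c) by compressing each neuron to $O(\sqrt r)$ numbers, and this is the only loss.

*Proof of Theorem 2.8.* Keep the parameters, secrets, subspace $\mathsf L$ and matrix $z$ of Section 4.1. Draw independent uniform signs $\chi_p\in\{\pm1\}$, and let the input have blocks $x_p=\chi_p\,(1,z(p))$.

For each block the teacher has two neurons, with weights $(1,\pm u)$ on that block and head coefficients $\pm\gamma_t(p)/4$. Together they contribute $\gamma_t(p)\langle u,z(p)\rangle$. So $f_t(x)=\langle\varphi_t^\star,z\rangle$, and Lemma 4.1 still holds.

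Assume $m\le n^2$, put $B=\delta^{-5A}$, and suppose $R$ $(\epsilon,B)$-retains every environment in $F$. Write the weights of neuron $i$ on block $p$ as $(a_{i,p},w_{i,p})\in\mathbb R\times\mathbb R^s$. Define
$$Y_t(p',p)=2\sum_iv_{t,i}\,a_{i,p'}\,w_{i,p}\in\mathbb R^s,\qquad \varphi_t(p)=Y_t(p,p).$$

**Condition (a).** The law of $z$ is symmetric. So taking the part of the error that is odd in $z$, and then one Fourier coefficient in the signs $\chi$, cannot increase its second moment, which is at most $2\epsilon$. In the odd part, the coefficient of $1$ is $\langle\varphi_t-\varphi_t^\star,z\rangle$. For $p\ne p'$, the coefficient of $\chi_p\chi_{p'}$ is
$$\langle Y_t(p',p),z(p)\rangle+\langle Y_t(p,p'),z(p')\rangle. \tag{3}$$
For every $\varphi$ we have $\mathbb E\langle\varphi,z\rangle^2=\|P_{\mathsf L}\varphi\|_F^2/(3D)$. Therefore
$$\|P_{\mathsf L}(\varphi_t-\varphi_t^\star)\|_F\le\eta:=\sqrt{6D\epsilon}\le\delta^2 .$$

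**Condition (b).** Expression (3) is $\langle\varphi,z\rangle$ for a matrix $\varphi$ supported on rows $p$ and $p'$, and likewise $\|P_{\mathsf L}\varphi\|_F\le\eta$. The frequencies $3n-2$ and $3n-1$ are measured in every column. If a column has entries $\lambda,\lambda'$ in rows $p,p'$, then (2) gives
$$|\lambda\omega^{-pa}+\lambda'\omega^{-p'a}|\le N\eta\qquad\text{for }a=3n-2,\ 3n-1.$$
Eliminating $\lambda'$ and using $|\omega^{-p}-\omega^{-p'}|\ge4/N$, we get
$$\|Y_t(p',p)\|_\infty\le N^2\eta\qquad(p\ne p'). \tag{4}$$

Consider the matrix whose row $(p',t)$ is the concatenation over $p$ of the vectors $Y_t(p',p)$. It is a sum of $m$ matrices of rank at most one, and its block diagonal part is $\Phi$. By (4), $\sigma_{m+1}(\Phi)\le\delta$. The entries of $\Phi$ are at most $2mB^3$, so $\sigma_1(\Phi)\le\delta^{-16A}$.

**Condition (c).** Let $g=\lceil\sqrt N\rceil$, and write each $p$ in base $g$ with digits $(p_1,p_2)$. Define
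$$\bar a_{i,p_1}=\sum_{p':\,p'_1=p_1}a_{i,p'},\qquad \bar w_{i,p_2}=\sum_{p'':\,p''_2=p_2}w^0_{i,p''}.$$
Then $2\sum_iv_{t,i}\,\bar a_{i,p_1}\bar w_{i,p_2}$ is a sum of at most $g^2$ terms $Y_t(p',p'')^0$. The only term with $p'=p''$ is $\varphi_t^0(p)$. By (4), the other terms total at most $\delta/2$.

Let $\Pi$ consist of the maps
$$\pi(v)(p)=2\sum_iv_i\,\bar a_{i,p_1}\bar w_{i,p_2}$$
whose $M=2mg$ parameters are multiples of $\delta^{10A+2}$ in $[-gB,gB]$. Rounding the true parameters towards zero costs at most $4mgB^2\delta^{10A+2}\le\delta/2$. Moreover $|\Pi|\le\delta^{-18AM}$.

So $F$ is explained with $\alpha=18A$. Lemma 4.6 gives $|F|=O(A^2mg/n)=O(A^2m/\sqrt r)$.

Finally, $x$ has mean zero and $\|x\|=O(\sqrt n)$. Its covariance is block diagonal, with blocks $\operatorname{diag}(1,\mathbb E\,z(p)z(p)^\top)$. Applying (2) at frequency $3n-1$ gives $\mathbb E\langle y,z(p)\rangle^2\ge\|y\|_\infty^2/(3DN^2)$ for all $y\in\mathbb R^s$. So the least eigenvalue is $\Omega(n^{-7})$. Isotropy and the zero-error claim now follow as in Section 4.2.4. ∎

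## 6 Conclusion

Widening a two-layer ReLU network overcomes frozen heads only at the price of a separate network for each independent environment, up to a constant factor. A linear layer below the heads overcomes them with no extra neurons.

Three questions remain. The first is whether the optimal width for quadratic activations is $r^2$, and what it is for other smooth activations. The second is whether a superlinear bound holds for Gaussian inputs with noisy labels, where the exact identification in Proposition 2.3(3) is unavailable. The third is the precise dependence on the error between $\epsilon=r^{-K}$ and $\epsilon=1/r$.

## A Missing proof from Section 2

*Proof of Proposition 2.3.* **(1)** Store $f_t$ if it is not in the $L^2(\mu)$-span of the stored targets. In that case fit it exactly with $r$ unused neurons, and let $v_t$ vanish on all other neurons. Otherwise let $v_t$ be the appropriate linear combination of the stored heads. All targets lie in the span of the $r$ teacher features, so at most $\min\{k,r\}$ are stored.

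For error $\epsilon$, store $f_t$ only if its distance from the span exceeds $\sqrt{2\epsilon}$, and otherwise use its projection. The normalized residuals $g_t$ of the stored targets are orthonormal, and
$$\sqrt{2\epsilon}<\mathbb E[g_tf_t]\le\|\mathbb E[g_tR^\star]\|.$$
Bessel's inequality gives $\sum_t\|\mathbb E[g_tR^\star]\|^2\le1$. So at most $1/(2\epsilon)$ targets are stored.

**(2)** Store a basis $g_1,\dots,g_q$ of the targets seen so far, as in the exact case of (1). Let $v_t$ be the coordinate vector of $f_t$ in this basis, padded with zeros. At each step choose any $R\in\mathcal H_r$ whose coordinates span a space containing the basis; the teacher is one such choice. Then choose the linear layer $W$ so that $WR=(g_1,\dots,g_q,0,\dots,0)$.

**(3)** By continuity and full support, $\mathcal D_t$ determines $f_t$ on all of $\mathbb R^d$. For each hyperplane $H$, fix an affine function $\ell_H$ with zero set $H$. The identity $\psi(\lambda\ell)=|\lambda|\psi(\ell)+\min\{\lambda,0\}\ell$ gives
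$$f_t=\sum_Ha_{t,H}\,\psi(\ell_H)+g_t .$$
Here $H$ ranges over the teacher's at most $r$ hyperplanes, and $g_t$ lies in the span of its $r$ affine pre-activations. The non-zero terms of the sum are determined by the jumps of $\nabla f_t$, so $g_t$ is determined too.

Spend one neuron on each new hyperplane. Spend two neurons, $\psi(g_t)$ and $\psi(-g_t)$, on each $g_t$ outside the span of the earlier ones. The total is at most $3r$. ∎

## B Missing proofs from Section 4

### B.1 Missing proofs from Section 4.2.1

*Proof of Lemma 4.2.* Let $w_{p,\beta}$ be the neuron's weights on slot $(p,\beta)$. Define
$$g_p=\max_\beta\|w_{p,\beta}\|^{1/2},\qquad W_p=\max_{p'\ne p}\frac{\|w_{p',1-\beta_{p'}}\|^{1/2}}{U_{p'}} .$$
A block with $g_p=0$ never switches the neuron, so fix $p$ with $g_p>0$. Let $Z_p$ and $Z'_p$ be the contributions of block $p$ to the pre-activation at $x$ and at $x^{(p)}$. Let $S_p$ be the rest of the pre-activation. A switch requires $S_p$ to lie between $-Z_p$ and $-Z_p'$.

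Condition on $(z,\beta,U)$. Then $S_p$ is independent of $(Z_p,Z'_p)$ and is a sum of independent terms. By Ball's theorem its density is at most $W_p^{-2}$. Since $\|(1,z(p))\|\le\sqrt2$ and $\mathbb E|\langle w,\zeta_p\rangle|\le3\|w\|$, we have $\mathbb E|Z_p-Z_p'|\le9g_p^2U_p^{-2}$. So the conditional probability of a switch is at most
$$\min\Big\{1,\ \frac{9g_p^2}{U_p^2W_p^2}\Big\},$$
which we read as $1$ when $W_p=0$.

The variable $U_p$ is independent of $W_p$ and has density at most $2$. Also $\int_0^\infty\min\{1,y^2/U^2\}\,dU=2y$. Hence
$$\Pr[\text{switch at }p]\le12\,\mathbb E\min\Big\{1,\frac{g_p}{W_p}\Big\}=12\int_{g_p}^\infty\frac{g_p}{\lambda^2}\Pr[W_p\le\lambda]\,d\lambda. \tag{5}$$

Let $H(\lambda)=\sum_{p'}\min\{1,g_{p'}/\lambda\}$. With probability at least $1/2$, the noise slot of block $p'$ attains the maximum defining $g_{p'}$. Independently, $U_{p'}<g_{p'}/\lambda$ with probability at least $\min\{1,g_{p'}/\lambda\}-1/N$. These events are independent across blocks, so
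$$\Pr[W_p\le\lambda]\le\exp\Big(-\frac12\sum_{p'\ne p}\Big(\min\Big\{1,\frac{g_{p'}}\lambda\Big\}-\frac1N\Big)\Big)\le e^{1-H(\lambda)/2}.$$
Finally, $-H'(\lambda)=\sum_{p:\,g_p<\lambda}g_p/\lambda^2$ for almost every $\lambda$. Summing (5) over $p$ gives at most
$$12e\int_0^\infty-H'(\lambda)\,e^{-H(\lambda)/2}\,d\lambda\le24e<70. \qquad ∎$$

*Proof of Lemma 4.3.* The secrets, the heads and $R$ are fixed in this proof, and probabilities are over the input. Define
$$\nabla_t(x)=\sum_{i\text{ active at }x}v_{t,i}\,w_i .$$

**Small error implies small derivatives.** Let $g$ be piecewise affine on an interval of length $2$, with at most $m+1$ pieces. On a piece $I$ with slope $a$ we have $\int_Ig^2\ge a^2|I|^3/12$, that is, $|I|\,|a|^{2/3}\le(12\int_Ig^2)^{1/3}$. Summing over the pieces with Hölder's inequality gives, for a uniform point,
$$\mathbb E|g'|^{2/3}\le(m+1)^{2/3}\,(3\,\mathbb Eg^2)^{1/3}. \tag{6}$$

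Given $(\beta,U)$, the input is an affine function of $(\xi,\zeta)$. This vector has $O(n^3)$ independent coordinates, each uniform on an interval of length $2$. Along each coordinate, the error
$$\Delta_t=\langle v_t,R(x)\rangle-\langle\varphi_t^\star,z\rangle$$
is piecewise affine with at most $m+1$ pieces. By (6), Jensen's inequality and Markov's inequality, each partial derivative satisfies
$$\Pr\big[|\partial\Delta_t|>\epsilon^{1/4}\big]\le2(m+1)\,\epsilon^{1/6}\qquad(t\in F).$$
Almost surely, these derivatives are given by the chain rule with $\nabla_t(x)$ as the gradient of the network. Indeed, on each line a pre-activation is either constant, and contributes nothing, or vanishes at no more than one point.

Call $x$ *regular* if, for all $t\in F$, all these derivatives are given by the chain rule and are at most $\epsilon^{1/4}$ in absolute value. The probability that $x$ is not regular is $O(n^6\epsilon^{1/6})$.

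Let $\Gamma_t(x)\in\mathbb R^{N\times s}$ have as its row $p$ the last $s$ coordinates of $\nabla_t(x)$ on the signal slot of block $p$. At a regular point:

* (i) Every coordinate of $\nabla_t(x)$ on a noise slot is at most $\epsilon^{1/4}$ in absolute value, because $U_p^{-2}\ge1$.
* (ii) $\|P_{\mathsf L}(\Gamma_t(x)-\varphi_t^\star)\|_F\le D\epsilon^{1/4}$, because $\partial\Delta_t/\partial\xi_\nu=D^{-1/2}\langle\Gamma_t(x)-\varphi_t^\star,e_\nu\rangle$.

**Choosing one input.** Let $J_p$ be the set of neurons active at exactly one of $x$ and $x^{(p)}$. By Lemma 4.2 and Markov's inequality, $\sum_p|J_p|\le150m$ with probability more than $1/2$. The $N+1$ points $x,x^{(0)},\dots,x^{(N-1)}$ are all regular with probability $1-O(n^7\epsilon^{1/6})>1/2$. Fix an $x$ for which both events hold.

Let $\varphi_t(p)$ consist of the last $s$ coordinates of $\nabla_t(x)-\nabla_t(x^{(p)})$ on slot $(p,\beta_p)$. Only neurons in $J_p$ contribute to this difference, with signs that do not depend on $t$. So $\varphi_t$ has the stated form.

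Slot $(p,\beta_p)$ is a noise slot of $x^{(p)}$. By (i), the entries of $\varphi_t$ and $\Gamma_t(x)$ differ by at most $\epsilon^{1/4}$. By (ii),
$$\|P_{\mathsf L}(\varphi_t-\varphi^\star_t)\|_F\le(D+\sqrt{Ns})\,\epsilon^{1/4}\le\delta. \qquad ∎$$

### B.2 Missing proof from Section 4.2.2

*Proof of Lemma 4.5.* By (a) and (2), every measurement of $\varphi_t$ is within $\delta$ of its value in the table. For $h\in\mathbb Z$, define the complex $|F|\times n^2$ matrix $G_h$ by
$$G_h[t,(j,l)]=\hat\varphi_t^{j,l}(n+j+h)-c_{j,l}\,\hat\varphi_t^0(n+j+h).$$
For $1\le h\le n-1$, the frequency $n+j+h$ is in the range of both (M1) and (M2), and the tabulated values cancel. So
$$\text{all entries of }G_1,\dots,G_{n-1}\text{ have modulus at most }2\delta. \tag{7}$$

**A block Toeplitz matrix.** Let $Q\in\mathbb R^{s\times n^2}$ be the matrix that sends a row vector $y$ to $(y^{j,l}-c_{j,l}y^0)_{j,l}$. It has $\|Q\|\le2n$. Let $\Omega_p$ be the diagonal unitary matrix with entry $\omega^{-p(n+j)}$ at position $(j,l)$. Then
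$$G_h=\frac1N\sum_p\omega^{-ph}\,\Phi_pQ\,\Omega_p .$$
The block matrix $T=[G_{h-h'}]_{h,h'\in[n]}$ therefore equals $X\Phi X'$, where $X$ and $X'$ have blocks
$$X[h,p]=N^{-1/2}\omega^{-ph}I,\qquad X'[p,h']=N^{-1/2}\omega^{ph'}Q\,\Omega_p .$$
Orthogonality of characters gives $\|X\|\le1$ and $\|X'\|\le2n$.

Let $T_0$ be $T$ with the blocks $h>h'$ set to zero. The matrix $T$ has at most $n^5$ entries, so (7) gives $\|T-T_0\|\le2n^{5/2}\delta$. Together with (b), this yields
$$\sigma_1(T_0)\le\delta^{-\alpha-1/4},\qquad\sigma_{M+1}(T_0)\le\delta^{3/4}. \tag{8}$$

**The diagonal block has small approximate rank.** Let $q$ be the number of singular values of $G_0$ that exceed $\delta^{1/2}$. Compress every block of $T_0$ to the top $q$ left and right singular vectors of $G_0$. The result is an $nq\times nq$ block triangular matrix whose determinant has modulus at least $\delta^{nq/2}$. Compression does not increase singular values, so (8) gives
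$$\delta^{nq/2}\le\prod_{i\le nq}\sigma_i(T_0)\le\delta^{3nq/4}\,\delta^{-(\alpha+1)M}.$$
Hence $q\le4(\alpha+1)M/n\le8\alpha M/n$. Let $G'$ be a matrix of rank $q$ with $\|G_0-G'\|\le\delta^{1/2}$.

**Recovering the secrets.** By (M3), $\sum_j\hat\varphi_t^{j,l}(n+j)$ is within $\delta$ of $\hat\varphi_t^0(l)$. By (M1), $\sum_jc_{j,l}\,\hat\varphi_t^0(n+j)$ is within $n\delta$ of $c_{t,l}$. Therefore
$$\Big|\sum_jG_0[t,(j,l)]-\big(\hat\varphi_t^0(l)-c_{t,l}\big)\Big|\le(n+1)\delta .$$
Put $\Lambda_{t,l}=\operatorname{Re}\sum_jG'[t,(j,l)]$. This is the real part of a matrix of rank at most $q$, so $\operatorname{rank}\Lambda\le2q\le16\alpha M/n$. The error in the lemma is at most $n\delta^{1/2}+(n+1)\delta\le\delta^{1/3}$. Since $|\hat\varphi_t^0(l)|\le\sigma_1(\Phi)$, the entries of $\Lambda$ are at most $\delta^{-\alpha}+2\le3\delta^{-\alpha}$. ∎

### B.3 Missing proof from Section 4.2.3

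*Proof of Lemma 4.6.* Let $q=\min\{n,\lfloor16\alpha M/n\rfloor\}$. We first build a net for the $n\times n$ matrices of rank at most $q$ with entries bounded by $3\delta^{-\alpha}$.

Write such a matrix as $VW^\top$, where $V\in\mathbb R^{n\times q}$ has orthonormal columns. The entries of $W$ are then at most $3\sqrt n\,\delta^{-\alpha}$. Round the entries of both factors towards zero to multiples of $\delta^{\alpha+1}$. This changes each entry of the product by at most $4n^{3/2}\delta\le\delta^{1/3}$. Each of the $2nq$ rounded entries takes at most $\delta^{-4\alpha}$ values. So the rounded products lie in a fixed set $\mathcal N$ with
$$|\mathcal N|\le\delta^{-8\alpha nq}\le\delta^{-128\alpha^2M}.$$

Let $f=\lceil1290\,\alpha^2M/n\rceil$. Non-empty subsets of explained sets are explained, because deleting rows does not increase singular values. It therefore suffices to rule out explained sets of size $f$.

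Suppose $F$ is such a set. Apply Lemma 4.5, pad $\Lambda$ with zero rows, round it to the net, and use (c). We obtain $\pi\in\Pi$ and $\Lambda'\in\mathcal N$ with
$$\Big|c_{t,l}-\Big(\operatorname{Re}\widehat{\pi(v_t)}(l)-\Lambda'_{t,l}\Big)\Big|\le\delta+2\delta^{1/3}\le\delta^{1/4}\qquad\text{for all }t\in F,\ l\in[n]. \tag{9}$$

Now fix a triple $(F,\pi,\Lambda')$ in advance. Conditioned on the learner's randomness and on $c_1,\dots,c_{t-1}$, the head $v_t$ is fixed and $c_t$ is uniform on $[-1,1]^n$. So the $n$ inequalities for a given $t$ hold with conditional probability at most $\delta^{n/4}$. Revealing the secrets in order shows that (9) has probability at most $\delta^{nf/4}$.

The number of triples is at most $n^f\delta^{-129\alpha^2M}\le\delta^{-nf/100-nf/10}$. By the union bound, an explained set of size $f$ exists with probability at most $\delta^{nf/10}\le\delta^{n/10}$. ∎
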